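# The Cost of Recall in Column-Routed Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Column-routed attention, introduced in the Nestor architecture of Chu, Pai, and Ma, assigns each token to a few columns once per block of layers and computes full causal attention inside each column. Its savings were derived for evenly loaded columns. We determine how far they can go on associative recall with $S$ tokens and $S/2$ keys, measuring cost in bits of cache read, addresses included. Every deterministic network with $B$ blocks and $t$ columns per token in total has worst-case cost $\Omega(S^{1+1/B}/t)$, whatever its depth and width. For fixed $B$ and unrestricted token-wise maps, a network with $t=B+1$ attains this bound up to a factor $\log S$. For $B\ge2$, a second network attains it up to logarithmic factors while keeping every column within a constant factor of the average load on every input. For fixed $B$ and $t$ and a subpolynomial cache per token, a polynomial overhead persists for randomized networks on independent Zipf-distributed queries, and one block then needs cost $S^{2-o(1)}$.

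## 1 Introduction

**Column-routed attention.** In Nestor (Chu et al., 2026), each token selects $K$ of $C$ columns at the start of a block and keeps them for all layers of that block. If every column receives $SK/C$ tokens, the quadratic part of the attention cost falls by the factor $C/K$. This calculation underlies the long-context compute multiplier of Chu et al. Their statistical model gives the same saving with $K=1$: tokens carry uniformly random labels, each token needs the earlier tokens with its own label, and each label has its own column.

**Balanced routing.** The natural way to improve the multiplier is to let $C$ grow with $S$. The obstacle is that a token can read a column only by joining it, after which every later member attends to that token. If $S/2$ tokens ask for one fact and all go to the column that stores it, attention in that column is quadratic. A network could copy popular facts to other columns, or store them in coded form. But a token must choose its columns before reading them, so it may not yet know that its request is popular. We ask *how much attention can be saved when even loads must be achieved by the network itself*.

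**Our contributions.** We study the label-matching computation of Chu et al. with $N$ labels that need not be uniform. In the worst case, its cost is governed by the number of blocks.

- **A lower bound at every depth and width** (Section 3). For $S\ge 2N$, a deterministic network with $B$ blocks and $t$ columns per token has worst-case cost $\Omega(SN^{1/B}/t)$. The bound is unconditional and allows arbitrary routers, experts, and encodings of the cache.
- **Matching constructions** (Section 3). For fixed $B$, softmax networks with unrestricted token-wise maps attain $SN^{1/B}$ up to powers of $\log S$. At $S=2N$, at most two active columns per block suffice, and the gap is a single factor $\log S$.
- **Random queries and random routers** (Section 4). For $S=2N$, fixed $B$ and $t$, and $S^{o(1)}$ cached bits per token, Zipf-distributed queries force expected cost $S^{1+(2t)^{1-B}-o(1)}$, even with randomization. In contrast, a randomized network with polynomially many active columns achieves expected cost $O(S^{1+\varepsilon})$ in one block.

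We state the results informally in the main text. Related work is in Appendix A, and formal statements and proofs are in Appendices B–E.

## 2 Routed Networks and Recall

**Routed networks.** A *routed network* for sequences of length $S$ has $B$ blocks. Each block has its own set of at most $C$ columns. Token $j$ goes through the blocks in order, and in block $\ell$ it does three things.

1. It selects $K_\ell\ge1$ columns, as a function of $j$, its input, and what it read in earlier blocks.
2. It reads all entries left in these columns by tokens $i<j$, together with the position and column of each entry.
3. It leaves an entry of $b_\ell$ bits in each of these columns.

Its entries and its output are arbitrary functions of $j$, its input, and everything it reads. We pad entries so that $b_\ell\ge\log_2(SC)$, which is enough to hold an address. A *randomized* network may also use a random seed independent of the input.

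Let $\mathcal U_z$ be the set of tokens that select column $z$. We define

$$
t\doteq\sum_{\ell}K_\ell,\qquad w\doteq\sum_\ell K_\ell b_\ell,\qquad
\mathrm{cost}\doteq\sum_{\ell} b_\ell\sum_{z\text{ in block }\ell}|\mathcal U_z|^2 .
$$

Thus $w$ is the cache size per token. Up to a factor of two, the cost is the number of cached bits read, with each token also reading its own entries.

**Nestor is a routed network.** Suppose that keys and values are stored with $p$ bits per coordinate, and that block $\ell$ has $M_\ell$ layers with attention width $D_\ell$ per column. An entry consists of a token's keys and values in these layers, so $b_\ell=2pM_\ell D_\ell$, which we assume is at least $\log_2(SC)$. All other operations, including normalization and attention residuals, act on one token at a time. The query–key and weight–value products take between $\mathrm{cost}/p$ and $2\,\mathrm{cost}/p$ FLOPs. At evaluation time Nestor has no router noise and is deterministic.

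**Softmax networks.** Our constructions use a narrower class. A *softmax network* consists of the column-routed layers in Section 2 of Chu et al. Each column has its own linear projections, attention is softmax, the outputs of the columns are added with gating weights, and normalization is omitted. As in Sanford et al. (2024), tokens know their positions, numbers have $O(\log S)$ bits, and the token-wise maps are unrestricted. Here those maps are the routers and the experts.

**Label sums.** Token $j$ is a pair $(c_j,u_j)$ with a label $c_j\in[N]$ and a vector $u_j\in\{-S,\dots,S\}^d$, where $d$ is fixed. The required output is

$$
y_j\doteq\sum_{i<j:\ c_i=c_j}u_i .
$$

For contents $\mathbf x_i$ and patterns $\mathbf W_c$, the summary in the statistical model of Chu et al. (Section 5) is

$$
\sum_{i<j:\ c_i=c_j}(\mathbf x_j^\top \mathbf W_{c_j}\mathbf x_i)\,\mathbf x_i .
$$

For bounded integer contents, it is a token-wise function of the label sum with $u_i=\mathbf x_i\mathbf x_i^\top$.

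**Recall.** A *recall input* begins with the tokens $(1,v_1),\dots,(N,v_N)$, where $v_c\in\{\pm1\}$. The remaining tokens are *queries* $(c_j,0)$, whose answers are $v_{c_j}$. One full attention head of constant width solves this task at cost $O(S^2\log S)$.

Recall is also an instance of the summary above in dimension two. Let $\mathbf W_c$ swap the coordinates, give token $c$ the content $((1+v_c)/2,0)$, and give the queries the content $(0,1)$. Our lower bounds therefore apply to computing that summary at every position.

## 3 Worst-Case Cost with $B$ Blocks

For uniform queries and $S=2N$, one block with one column per label has expected cost $O(S\log S)$. For arbitrary queries the cost is much larger.

**Theorem 1** (informal version of Theorem B.1). *Let $S\ge2N$. Every deterministic routed network that solves recall has cost $\Omega(SN^{1/B}/t)$ on some input.*

**Depth does not replace routing decisions.** The bound involves neither the number of layers nor their width. The proof marks cache entries at random, at a rate of about one mark per $m$ bits. An adversary then asks a query that enters a marked column whenever such a query exists.

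To avoid this, the network must keep all $N$ possible queries away from the marks. In the first block the queries know nothing about the prefix, so together they can reach only about $m$ bits of unmarked cache. Those bits let them locate about $m^2$ unmarked bits in the second block, and so on. After $B$ blocks they must have reached $\Omega(N)$ bits. Hence, when $m^B\ll N$, most queries are forced into the few marked columns.

**Theorem 2** (informal version of Theorem C.1). *Fix $B$, and let $2\le N\le S$.*

*(a) A deterministic softmax network with $2B-1$ layers and active column counts $1,\dots,1,2$ solves recall at cost $O(S^{1+1/B}\log S)$.*

*(b) A deterministic softmax network with $B$ blocks, each with $O(\log S)$ layers and active columns, computes label sums at cost $O(SN^{1/B}\log^5S)$. If $N^{1/B}\log S=o(S)$, every column has at most a constant times the average load, on every input.*

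**The largest possible multiplier.** Let $S=2N$, fix $B\ge2$, and let $t$ be at most polylogarithmic. By Theorems 1 and 2, the best worst-case saving of a deterministic network over one full attention head on recall is $S^{1-1/B}$, up to logarithmic factors. It is attained with routing that is balanced up to a constant. One block gives no polynomial saving at any depth.

## 4 Random Queries and Random Routers

**Setup.** Let $S=2N$. In the *Zipf distribution* on recall inputs, the values $v_c$ are independent uniform signs, and $\pi$ is an independent uniform permutation of $[N]$. Given $\pi$, the queries are independent, and label $c$ has probability proportional to $1/\pi(c)$. This models a document whose frequent keys are not known in advance.

**Theorem 3** (informal version of Theorem D.1). *Fix $B$ and $t$, and let $w=S^{o(1)}$. Consider a randomized routed network that answers each query of every recall input correctly with probability at least $2/3$. Its expected cost on the Zipf distribution is at least $S^{1+(2t)^{1-B}-o(1)}$.*

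**Skewed queries already force an overhead.** These inputs do not depend on the network. For $B=1$ the exponent is $2$, which is tight. Some restriction on $t$ or $w$ is needed, as the next result shows.

**Proposition 4** (informal version of Proposition E.1). *For every $\varepsilon>0$, a randomized softmax network with one block and $O(S^\varepsilon)$ active columns solves recall without error, at expected cost $O(S^{1+\varepsilon})$ on every input.*

A deterministic network with one block and as many active columns needs cost $\Omega(S^{2-\varepsilon})$ at $S=2N$. So Theorem 1 cannot hold for all randomized networks.

## 5 Conclusion

For deterministic column-routed attention with a fixed number $B$ of blocks and at most polylogarithmically many active columns, the optimal worst-case cost of recall is $SN^{1/B}$, up to logarithmic factors. On this task the constant long-context saving of Nestor can be raised to a power of $S$, and the number of routing decisions determines that power.

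The results have several limitations. They are asymptotic and do not constrain the trained models of Chu et al., which have eight columns. The cost assumes full attention inside a column, so columns with linear or windowed attention may be cheaper. We do not show that the constructions can be learned. Finally, for $B\ge2$ we do not know the correct exponent on Zipf queries. For fixed $t\ge B+1$, our results place it between $1+(2t)^{1-B}$ and $1+1/B$.

---

# Appendix

## A Related Work

**Limits of efficient attention.** Alman and Yu (2025) rule out subquadratic architectures for document similarity under the strong exponential time hypothesis. Recall has a near-linear algorithm, so running-time hardness cannot give Theorem 1. Unconditional bounds are known for small recurrent states (Jelassi et al., 2024) and for certain fixed masks and low-rank attention (Sanford et al., 2024). Routed networks have a growing cache and data-dependent masks.

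Liu et al. (2025) characterize a hashing-based attention mechanism through parallel computation. Their queries and keys are hashed separately, so a query does not enlarge the bucket it reads. The same holds for per-query top-$k$ attention, even when indices are shared across layers (Bai et al., 2026). Our lower bounds do not cover these mechanisms.

**Memory contention.** The closest earlier result we know is due to Aspnes et al. (2010). They study read-only dictionaries whose query distribution is unknown to the query algorithm. For a class of query algorithms, they show that contention within a polylogarithmic factor of optimal needs $\Omega(\log\log N)$ probes. They also give a low-contention structure with $O(\log N/\log\log N)$ probes. Our model differs because queries also write, and neither result implies the other. Polynomial trade-offs involving rounds also occur for restricted oblivious RAMs (Cash et al., 2020), where they come from a privacy requirement.

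**Techniques.** The proof of Theorem B.1 combines a martingale with a union bound over sets, as in adversarially robust sampling (Ben-Eliezer and Yogev, 2020). We apply this idea recursively, with the contents of one block describing the reachable columns of the next. Theorem C.1(a) is a causal combining tree (Yew et al., 1987). Part (b) uses the layout of a wavelet tree (Grossi et al., 2003) and the scan of Hillis and Steele (1986). Theorem D.1 iterates the sampling argument of Katz and Trevisan (2000). Proposition E.1 spreads load with Reed–Muller codes, following Ishai et al. (2004), and builds them online in the manner of Bentley and Saxe (1980).

## B The Worst-Case Lower Bound

We allow each token to receive, at no cost, $g\ge0$ bits that are an arbitrary function of the earlier tokens. This covers added recurrent or sliding-window layers with $g$ bits of state in total. Theorem 1 is the case $g=0$.

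**Theorem B.1.** *Let $S\ge2N$, and consider a deterministic routed network with $g$ bits of side information. Suppose that after every prefix of a recall input, of length between $N$ and $S-1$, it answers at least $2N/3$ of the $N$ possible next queries correctly. Then on some recall input,*

$$
\mathrm{cost}\ \ge\ \frac{S}{3072\,t}\Big(\frac{N}{g+1}\Big)^{1/B}.
$$

*Proof.* Put $\rho\doteq(N/(g+1))^{1/B}$, and define $m$ by $m+1=\rho/(4\cdot18^{1/B})$. If $m<1$, then $\rho<144$, and the claim follows from $\mathrm{cost}\ge S$. So assume $m\ge1$. Then $N\ge144$ and $m\ge\rho/144$. Let $a_\ell\doteq2b_\ell+1$ and $\lambda\doteq\log_2(8B)$.

*The random input.* Draw $v$ uniformly from $\{\pm1\}^N$, and process the tokens in order. After a token is processed, mark each of its entries independently. An entry in block $\ell$ is marked with probability $1-2^{-a_\ell/m}$. A column is marked once it contains a marked entry.

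At a position $j>N$, check whether some query would select a marked column in some block. If so, ask the least such query and call $j$ a *hit*. Otherwise ask query $1$. We show that each fixed $j>N$ is a hit with probability at least $3/4$.

*Transcripts.* Encode an entry of block $\ell$ by the bit $1$, then $b_\ell$ bits for its position and column, then its $b_\ell$ bits of content. This takes $a_\ell$ bits. A *list* is a sequence of encoded entries followed by the bit $0$. An *$\ell$-transcript* is a string of $g$ bits followed by one list for each of the blocks $1,\dots,\ell$. For each $\ell$ these strings form a prefix-free set, so Kraft's inequality gives $\sum_\tau2^{-|\tau|}\le1$.

Given an $(\ell-1)$-transcript $\tau$, simulate token $j$ on each of the $N$ queries, taking its side information and its reads from $\tau$. Let $R_\ell(\tau)$ be the set of all columns selected in block $\ell$ in these simulations. Likewise, a $B$-transcript determines answers to all $N$ queries. On malformed reads we fix the behavior arbitrarily. For each $\tau$, these objects are not random.

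The true transcripts are defined recursively. The string $\tau_0$ is the side information at position $j$. The string $\tau_\ell$ is $\tau_{\ell-1}$ followed by the list of all entries left before position $j$ in $R_\ell(\tau_{\ell-1})$. By induction, the simulations on these transcripts are correct. In particular, if $j$ is not a hit, none of the sets $R_\ell(\tau_{\ell-1})$ contains a marked column.

*Unmarked sets are small.* Fix a set $R$ of columns in block $\ell$, and let $n_R$ be its number of entries before position $j$. Consider

$$
2^{a_\ell n_R/m}\cdot\mathbf 1\{\text{none of these entries is marked}\}.
$$

As the input is processed, each new entry in $R$ multiplies this quantity by $2^{a_\ell/m}$ with probability $2^{-a_\ell/m}$, and by zero otherwise. Its coin is tossed after its column is determined. So the quantity has mean one, and Markov's inequality gives

$$
\Pr[R\text{ is unmarked and }a_\ell n_R\ge my]\le2^{-y}.
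$$

Apply this to $R=R_\ell(\tau)$ with $y=|\tau|+\lambda$, for every $\ell$ and every $(\ell-1)$-transcript $\tau$. The probabilities sum to at most $B2^{-\lambda}=1/8$.

Suppose that none of these events occurs and that $j$ is not a hit. Then $|\tau_\ell|\le|\tau_{\ell-1}|+1+m(|\tau_{\ell-1}|+\lambda)$ for every $\ell$. Since $m\ge1$,

$$
|\tau_\ell|+\lambda+1\le(m+1)\big(|\tau_{\ell-1}|+\lambda+1\big).
$$

Using $\lambda+1\le4^B$, we obtain $|\tau_B|\le(g+1)4^B(m+1)^B=N/18$.

*Short transcripts rarely give the answers.* By hypothesis, the answers determined by $\tau_B$ agree with $v$ in at least $2N/3$ places. There are at most $2^{N/18}$ $B$-transcripts of length at most $N/18$. By Hoeffding's inequality, each has this agreement with probability at most $e^{-N/18}$. So the probability that any of them does is at most $(2/e)^8<1/8$. Hence $j$ is a hit with probability at least $3/4$.

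*Hits are expensive.* Let $H$ be the number of hits, so $\mathbb EH\ge\frac34(S-N)\ge3S/8$. Let $Z$ be the final set of marked columns, and let $V\doteq\sum_{z\in Z}1/b(z)$, where $b(z)$ is the entry size of column $z$. Every hit joins a column of $Z$. By Cauchy–Schwarz,

$$
H\le\sum_{z\in Z}|\mathcal U_z|\le\sqrt{V\cdot\mathrm{cost}} .
$$

Block $\ell$ has $SK_\ell$ entries, each marked with probability at most $a_\ell/m\le3b_\ell/m$. Thus $\mathbb EV\le3St/m$. A second application of Cauchy–Schwarz gives

$$
\mathbb E[\mathrm{cost}]\ge\frac{(\mathbb EH)^2}{\mathbb EV}\ge\frac{3Sm}{64t}\ge\frac{S\rho}{3072\,t}.
$$

Some input has at least the expected cost. ∎

## C Matching Constructions

**Theorem C.1.** *Let $2\le N\le S$ and $B\ge1$. There are deterministic softmax networks with $B$ blocks and the following properties on every input. The implied constants depend only on $d$.*

*(a) The first solves recall. It has $2B-1$ layers, $K_1=\dots=K_{B-1}=1$, $K_B=2$, and $C=O(NS)$. Its cost is $O(B^2S^{1+1/B}\log S)$.*

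*(b) The second computes label sums. Put $m\doteq\lceil N^{1/B}\rceil$ and $K\doteq\lceil\log_2S\rceil+1$. Each block has $O(\log S)$ layers, $K$ active columns, and at most $3S/m+K+1$ columns. Every column has at most $2^{B-1}Km$ tokens. The cost is $O(2^BSN^{1/B}\log^5S)$.*

In part (b), if $Km\le S$, a block has at most $5S/m$ columns. Its largest load is then at most $5\cdot2^{B-1}$ times its average load.

### C.1 Lookups and Scans

Below, $C$ and all integers are bounded by a fixed power of $S$. Routers give equal scores to the selected columns, so the gating weights are equal. All columns use the same expert.

**Lemma C.2.** *Let each token publish a tag of $O(1)$ integers and a record of $d'\ge1$ integers. Let each token $j$ name one of its columns and a requested tag. Among the tokens $i\le j$ in that column with that tag, one layer can return the record of the earliest, or of the latest, or report that there is none. If the requested tag is the token's own, the layer can instead return the mean of their records. The layer adds $O(d'\log S)$ bits to an entry.*

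*Proof.* Number the columns, and let $z_j$ be the one named by token $j$. In column $z$, use the score

$$
-\Lambda^2(z-z_j)^2(i-j)^2-\Lambda\,\|\mathrm{tag}_i-\mathrm{request}_j\|^2+\epsilon\, i .
$$

Here $\Lambda$ is a sufficiently large power of $S$, and $\epsilon=-1,1,0$ for the earliest, the latest, and the mean. The score is a bilinear form in $O(1)$ monomials computed by token $i$ and $O(1)$ monomials computed by token $j$. Its coefficients depend only on $z$, so the column's projections can implement it. The value of a token is its tag and record.

For $z\ne z_j$, the unique maximizer is $i=j$. For $z=z_j$, the maximizers are the desired tokens if they exist. Otherwise the unique maximizer has a different tag, which reveals the failure.

The scores are integers. After they are scaled by $O(\log S)$, softmax returns the mean value over the maximizers up to any prescribed inverse polynomial error. That mean has denominator at most $S$. The token undoes the gating, subtracts the copies of its own value from the other columns, and rounds. ∎

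A *stream* is a subsequence of the tokens. The *rank* of a token is the number of earlier tokens in its stream. A token of rank $km+a$, with $0\le a<m$, is in *chunk* $k$ at *offset* $a$.

**Lemma C.3.** *Let the tokens be partitioned into streams, and let each token know its stream and rank. Suppose that each nonempty chunk is assigned a column, possibly shared with other chunks. Suppose also that every token in chunk $k$ knows and selects the columns of the chunks $k$ and $k-2^i$ of its stream, for all $i\ge0$ with $2^i\le k$.*

*Give each token a digit in $\{0,\dots,m-1\}$ and an integer vector. In $O(\log S)$ layers, each token can compute the sum of the vectors of the earlier tokens that have its stream and its digit.*

*Proof.* All tags include the stream and the chunk number, so shared columns cause no confusion.

First, each token uses Lemma C.2 to flag whether it is the earliest token in its chunk with its digit. It then averages the flags and the vectors over the tokens of its chunk that have its digit, up to and including itself. The mean flag is the reciprocal of their number, so the token recovers the sum of their vectors.

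Let $T_k(a)$ be the total for digit $a$ in chunk $k$, with $T_k(a)=0$ for $k<0$. A token in chunk $k\ge1$ can read $T_{k-1}(a)$ from the latest token of chunk $k-1$ with digit $a$. If there is none, the total is zero. The token at offset $a$ of chunk $k$ sets $P^0_k(a)\doteq T_{k-1}(a)$ and computes

$$
P^{i+1}_k(a)\doteq P^i_k(a)+P^i_{k-2^i}(a).
$$

The second term is zero if $k<2^i$. Otherwise it is read from offset $a$ of chunk $k-2^i$, which is complete and precedes chunk $k$. By induction, $P_k^i(a)=\sum_{k-2^i\le k'<k}T_{k'}(a)$. After $\lceil\log_2S\rceil$ steps, the token holds $P_k(a)\doteq\sum_{k'<k}T_{k'}(a)$.

Finally, a token with digit $a$ in chunk $k$ takes its sum within the chunk and subtracts its own vector. If $k\ge1$, it adds $P_{k-1}(a)+T_{k-1}(a)$, reading both terms from chunk $k-1$. ∎

### C.2 Proof of Theorem C.1

*Part (a).* In this part let $m\doteq\lceil S^{1/B}\rceil$. Divide the positions into consecutive *level-$\ell$ windows* of length $m^\ell$. Call a token an *$\ell$-leader* if it is the first with its label in its level-$\ell$ window. Every token is a $0$-leader. A level-$\ell$ window contains at most $m$ $(\ell-1)$-leaders with a given label, and the earliest of them is an $\ell$-leader.

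Block $\ell<B$ has one layer. Each $(\ell-1)$-leader joins a column indexed by its label and its level-$\ell$ window, and reads the earliest position there. If that position is its own, it is an $\ell$-leader. Otherwise it records that position as its *parent*. Every other token joins a private column indexed by its position.

In block $B$, every token joins its private column and one more column. A $(B-1)$-leader joins a column indexed by its label. Any other token joins its parent's private column. In the first layer, the $(B-1)$-leaders with label $c$ read $v_c$ from the earliest token in their label's column, which is token $c$. In the next $B-1$ layers, tokens read the value from their parents. After $i$ layers all $(B-i)$-leaders know it, so after $B$ layers every token does.

Each of the first $B-1$ blocks has loads at most $m$ and entries of $O(\log S)$ bits. A token has at most $m-1$ children per level, so block $B$ has loads at most $Bm$. Its entries have $O(B\log S)$ bits. The total cost is $O(B^2Sm\log S)$.

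*Part (b), the invariant.* Write each $c_j-1$ with $B$ digits in base $m=\lceil N^{1/B}\rceil$. In block $\ell$, a stream consists of the tokens whose first $\ell-1$ digits agree, and the digit of a token is its $\ell$-th digit. There are at most $\lceil N/m\rceil$ streams.

Chunk $0$ of each stream gets its own column. Chunk $k\ge1$ of stream $s$ gets column $\nu_\ell(s,k)$ in a second bank of $\lfloor S/m\rfloor$ columns. We maintain two properties at the start of block $\ell$.

1. Each token knows its rank $r$ in its stream $s$, and it can compute $\nu_\ell(s,k)$ for all $1\le k\le\lfloor r/m\rfloor$.
2. Each column is assigned to at most $2^{\ell-1}$ nonempty chunks.

For $\ell=1$ there is one stream, and we take $r=j-1$ and $\nu_1(s,k)=k$. By the first property, tokens can select the at most $K$ columns required by Lemma C.3. In block $B$, the stream and the digit determine the label, so that lemma computes the label sums.

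*Part (b), assigning the next columns.* In block $\ell<B$ we apply Lemma C.3 three times.

1. Summing the constant $1$ gives each token its rank $r'$ in its next stream $(s,a)$, where $a$ is its digit. A token with $r'=2^im$, for an integer $i\ge0$, *requests* $2^i$ slots.
2. Summing the requests, with all digits set to zero, gives such a token the total $\beta_{a,i}$ requested earlier in stream $s$. It receives the slots $\beta_{a,i}+1,\dots,\beta_{a,i}+2^i$.
3. It places $\beta_{a,i}$ in coordinate $i$ of an otherwise zero vector, and tokens without a request use the zero vector. By summing with the true digits and adding its own vector, every token learns $\beta_{a,i}$ for all $i$ with $2^im\le r'$.

For a nonempty chunk $k$ of the stream $(s,a)$ with $2^i\le k<2^{i+1}$, define

$$
\nu_{\ell+1}\big((s,a),k\big)\doteq\nu_\ell\Big(s,\Big\lceil\frac{\beta_{a,i}+k-2^i+1}{2}\Big\rceil\Big).
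$$

We check that the right side is defined and known to the tokens that need it. Consider the tokens of rank at most $r$ in stream $s$, and let $n_a$ of them have digit $a$. For each digit that has made a request, let $2^{i_a}$ be its largest one. Then $2^{i_a}m\le n_a-1$, so $\sum_a2^{i_a}\le\lfloor r/m\rfloor$. The requests of digit $a$ total less than $2\cdot2^{i_a}$. Every slot given out so far is therefore at most $2\lfloor r/m\rfloor$.

The chunk number on the right side thus lies between $1$ and $\lfloor r/m\rfloor$, where $r$ is the rank in $s$ of any token that uses it. This proves the first property. Distinct new chunks inside $s$ have distinct slots, so each old chunk passes its column to at most two new chunks. This proves the second. A token stores $O(\log S)$ integers per block to evaluate the recursion.

*Part (b), the cost.* The column of a chunk is selected on its behalf by the tokens of at most $K$ chunks. So the loads in block $\ell$ are at most $2^{\ell-1}Km$.

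To make every token select exactly $K$ distinct columns, provide $K$ padding columns for each window of $Km$ consecutive positions. These have loads at most $Km$, and there are at most $S/m+K$ of them. The total number of columns is at most $3S/m+K+1$.

A block has $O(\log S)$ layers with records of $O(\log S)$ integers, so $b_\ell=O(\log^3S)$. Hence

$$
\mathrm{cost}\le\sum_\ell b_\ell\cdot SK\cdot2^{\ell-1}Km=O(2^BSm\log^5S).\qquad\blacksquare
$$

## D Zipf-Distributed Queries

**Theorem D.1.** *Fix $B$ and $t$, and let $S=2N\to\infty$. Consider randomized routed networks with $w=N^{o(1)}$ and answers in $\{\pm1\}$. Suppose that each answer is correct with probability at least $2/3$ on every recall input. Then on the Zipf distribution,*

$$
\mathbb E[\mathrm{cost}]\ge N^{1+(2t)^{1-B}-o(1)}.
$$

If the cost is small, a frequent label must select different columns at different times. We show, block by block, that the same then holds for almost all labels. Otherwise a small sample of the cache would reveal too much about which labels are frequent. After the last block, a small sample of the cache would reveal too much about $v$. Both steps use the following lemma.

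**Lemma D.2.** *Let $h\to\infty$, let $X$ and $\xi$ be independent, and let $\sigma$ be a random string from a prefix-free set with $\mathbb E|\sigma|=o(h)$. The string may depend on $X$ and $\xi$. Let $F$ take values in $[-1,1]$, and suppose that $\Pr_X[F(X,\xi_0,\sigma_0)>\alpha]\le e^{-\alpha^2h/2}$ for all fixed $\xi_0$, $\sigma_0$ and $\alpha>0$. Then $\mathbb EF(X,\xi,\sigma)\le o(1)$.*

*Proof.* For each fixed $\alpha>0$, a union bound over short strings gives

$$
\Pr[F>\alpha]\le\Pr[|\sigma|>\alpha^2h/4]+2^{\alpha^2h/4}e^{-\alpha^2h/2}\to0.\qquad\blacksquare
$$

*Proof of Theorem D.1.* Suppose that $\mathbb E[\mathrm{cost}]\le N^{1+\gamma}$ for infinitely many $N$, where $0<\gamma<(2t)^{1-B}$. We take limits along these $N$. Choose $\eta_B$ with $\gamma<\eta_B<(2t)^{1-B}$, and put

$$
\eta_\ell\doteq(2t)^{B-\ell}\eta_B<1,\qquad\beta_\ell\doteq\eta_\ell-\gamma>0 .
$$

A *run* consists of the seed $\omega$, the values $v$, the permutation $\pi$, and the queries. Let $r_\ell(c,j)$ be the set of columns that token $j$ would select in block $\ell$ if its query were $c$, with the prefix unchanged. Define

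$$
\kappa_\ell(c)\doteq\frac1{N^2}\sum_{j,j'}|r_\ell(c,j)\cap r_\ell(c,j')|,\qquad\kappa_{\le\ell}\doteq\kappa_1+\dots+\kappa_\ell .
$$

Here and below, $j$ and $j'$ range over the $N$ query positions.

*Frequent labels.* Write $p_c\doteq1/(L\pi(c))$ for the probability of query $c$, where $L\doteq\sum_{i\le N}1/i$. Fix a label $c$ and a column $z$ of block $\ell$. Let $A$ count the actual queries with label $c$ that select $z$. Put

$$
\lambda_j\doteq p_c\mathbf 1\{z\in r_\ell(c,j)\},\qquad\Lambda_j\doteq\sum_{j'\le j}\lambda_{j'},\qquad\Lambda\doteq\Lambda_S .
$$

Given $\omega$, $v$, $\pi$ and the earlier queries, $\Lambda_j$ is determined, and $\lambda_j$ is the probability that position $j$ contributes to $A$. Therefore

$$
\mathbb E\Lambda^2\le2\,\mathbb E\sum_j\lambda_j\Lambda_j\le2\,\mathbb E[A\Lambda].
$$

By Cauchy–Schwarz, $\mathbb E\Lambda^2\le4\,\mathbb EA^2$. Summing over $z$ and $c$ gives $N^2\,\mathbb E\sum_cp_c^2\kappa_\ell(c)\le4\,\mathbb E[\mathrm{cost}]$. On the set $T_h\doteq\{c:\pi(c)\le h\}$ we have $p_c\ge1/(Lh)$, so

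$$
\mathbb E\Big[\frac1h\sum_{c\in T_h}\kappa_\ell(c)\Big]\le4L^2hN^{\gamma-1}.\tag{1}
$$

*Sampling the cache.* Retain each column with probability $\theta$, independently of the other columns and of the run. Let $\xi$ consist of $\omega$ and the set of retained columns. Let $\sigma$ list all entries in the retained columns at the end of the run, encoded as in Appendix B. Then $\mathbb E|\sigma|\le B+3\theta Sw$.

For a set $Q$ of columns, let $J(Q)\doteq\theta^{-|Q|}\mathbf 1\{\text{all of }Q\text{ is retained}\}$. It has mean one, and

$$
\operatorname{Cov}(J(Q),J(Q'))=\theta^{-|Q\cap Q'|}-1\le\theta^{-|Q|}\mathbf 1\{Q\cap Q'\neq\emptyset\}.\tag{2}
$$

Let $Q_\ell(c,j)\doteq\bigcup_{i\le\ell}r_i(c,j)$. The fraction of pairs $(j,j')$ for which $Q_\ell(c,j)$ meets $Q_\ell(c,j')$ is at most $\kappa_{\le\ell}(c)$.

From $(\xi,\sigma)$ we can simulate query $c$ at position $j$, using the entries with positions below $j$, until it selects a column that was not retained. So we can decide whether all of $Q_\ell(c,j)$ is retained. If it is, we obtain $r_{\ell+1}(c,j)$, or the answer when $\ell=B$.

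*Almost all labels.* We prove by induction on $\ell$ that, for a uniform label $c$ independent of everything else,

$$
\Pr[\kappa_\ell(c)>N^{-\beta_\ell}]\to0.\tag{3}
$$

The function $\kappa_1$ depends only on $\omega$, and the most frequent label is uniform and independent of $\omega$. So (1) with $h=1$ gives $\mathbb E\kappa_1(c)\le4L^2N^{\gamma-1}=o(N^{-\beta_1})$. This proves (3) for $\ell=1$.

Assume (3) for the blocks up to $\ell<B$. Set

$$
\epsilon\doteq\frac{\gamma}{4t},\qquad h\doteq\lceil N^{1-\eta_{\ell+1}-\epsilon}\rceil,\qquad\theta\doteq N^{-\eta_{\ell+1}-2\epsilon}.
$$

Since $\eta_{\ell+1}<1/2$ and $\epsilon<1/4$, we have $h\to\infty$. Since $w=N^{o(1)}$, we have $\mathbb E|\sigma|=o(h)$. The quantity

$$
\hat\kappa(c)\doteq\frac1{N^2}\sum_{j,j'}|r_{\ell+1}(c,j)\cap r_{\ell+1}(c,j')|\;J\big(Q_\ell(c,j)\cup Q_\ell(c,j')\big)
$$

is a function of $(\xi,\sigma)$. Given the run, its mean is $\kappa_{\ell+1}(c)$.

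Let $Z\doteq\{c:\hat\kappa(c)>N^{-\beta_{\ell+1}}/2\}$. By (1) and Markov's inequality,

$$
\mathbb E|Z\cap T_h|/h=O(L^2N^{-\epsilon})\to0 .
$$

The set $T_h$ is a uniform $h$-subset of $[N]$, independent of $\xi$. For a fixed set $Z$, Hoeffding's inequality for sampling without replacement shows that $|Z|/N-|Z\cap T_h|/h$ exceeds $\alpha$ with probability at most $e^{-2\alpha^2h}$. Lemma D.2, applied to this difference, gives $\Pr[c\in Z]\to0$.

It remains to show that a label with large $\kappa_{\ell+1}$ is likely to be in $Z$. Each union in the definition of $\hat\kappa$ has at most $2(t-1)$ columns, and each coefficient is at most $t$. Two unions meet for at most a fraction $4\kappa_{\le\ell}(c)$ of the quadruples of positions. By (2),

$$
\operatorname{Var}(\hat\kappa(c)\mid\text{run},c)\le4t^2\theta^{-2(t-1)}\kappa_{\le\ell}(c).
$$

By the induction hypothesis, $\kappa_{\le\ell}(c)\le BN^{-\beta_\ell}$ with probability tending to one. On that event the variance is $o(N^{-2\beta_{\ell+1}})$, because

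$$
\beta_\ell-2(t-1)(\eta_{\ell+1}+2\epsilon)-2\beta_{\ell+1}=\gamma-4(t-1)\epsilon>0 .
$$

Chebyshev's inequality now gives $\Pr[\kappa_{\ell+1}(c)>N^{-\beta_{\ell+1}},\ c\notin Z]\to0$. This proves (3) for $\ell+1$.

*Recovering the values.* Let $y(c,j)$ be the network's answer to query $c$ at position $j$, and put $Y(c)\doteq N^{-1}\sum_jy(c,j)$. The input is independent of $\omega$, so correctness gives $\mathbb E[v_cY(c)]\ge1/3$.

Take a new sample with $\theta\doteq N^{-\beta_B/(2t)}$, so that $\mathbb E|\sigma|=o(N)$. The estimate

$$
\hat Y(c)\doteq\frac1N\sum_jy(c,j)\,J(Q_B(c,j))
$$

is a function of $(\xi,\sigma)$. Given the run, it has mean $Y(c)$ and, by (2), variance at most $\theta^{-t}\kappa_{\le B}(c)$. By (3), this variance is at most $BN^{-\beta_B/2}$ with probability tending to one.

Let $\bar Y(c)$ be $\hat Y(c)$ clipped to $[-1,1]$. Then $\mathbb E|\bar Y(c)-Y(c)|\to0$, and hence

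$$
\mathbb E\Big[\frac1N\sum_cv_c\bar Y(c)\Big]\ge\frac13-o(1).
$$

For fixed $(\xi,\sigma)$ and uniform $v$, this average exceeds $\alpha$ with probability at most $e^{-\alpha^2N/2}$. Lemma D.2 with $X=v$ and $h=N$ bounds its expectation by $o(1)$, a contradiction. ∎

## E One Block with Random Routing

**Proposition E.1.** *Fix an integer $\mu\ge2$. There is a softmax network with one block, in which each token has its own random bits, that solves recall without error. It has $O(S^{1/\mu})$ active columns and expected cost $O(S^{1+3/\mu}\log^2S)$ on every recall input. The constants depend on $\mu$.*

*Proof.* Every token joins a private column. To read from an earlier token, it also joins that token's private column and applies Lemma C.2 with positions as tags. All addresses below depend only on the reader's position, label, and random bits, so one routing decision suffices.

*Encoding.* Set $v_i=0$ for $i>N$. Consider a dyadic interval $I$ of length $n$ with $\max I+\mu n\le S$. Put $h\doteq\lceil n^{1/\mu}\rceil$, and choose a prime $q$ with $\mu h<q\le2\mu h$. Identify $I$ with a subset of $G^\mu$, where $G\doteq\{0,\dots,h-1\}\subset\mathbb F_q$. Let $f_I$ be the polynomial of degree less than $h$ in each variable that equals $v$ on $I$ and zero on the rest of $G^\mu$.

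For $0\le s\le\mu$, *table* $s$ consists of the values of $f_I$ on $\mathbb F_q^s\times G^{\mu-s}$. The nonzero values of table $0$ are held by the tokens of $I$. Table $s\ge1$ has at most $q^\mu=O(n)$ values, which we divide evenly among the tokens of the shifted interval $I+sn$. Each is computed by interpolation from $h$ values of table $s-1$. Each value of table $s-1$ is used $q$ times.

A token holds $O(1)$ values for each dyadic length. Summing over the lengths, it makes $O(S^{1/\mu})$ reads and is read $O(S^{1/\mu})$ times. The $\mu$ stages take $O(S^{1/\mu})$ layers.

*Decoding.* Query $c$ at position $j$ uses the largest dyadic interval $I\ni c$ with $\max I+\mu|I|<j$. If there is none, then $j\le c+\mu$, and the query reads token $c$ directly. At most $\mu$ queries do so for each $c$.

Otherwise the query chooses a uniform line in $\mathbb F_q^\mu$ through the point representing $c$, and reads the other $q-1$ points of that line from table $\mu$. The total degree of $f_I$ is at most $\mu(h-1)\le q-2$, so interpolation gives $v_c$ modulo $q$. Since $q\ge3$, this determines $v_c$.

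*The cost.* By maximality, an interval $I$ of length $n$ is used only at positions $j$ with

$$
\max I+\mu n<j\le\max I+(2\mu+1)n .
$$

Each of these $O(n)$ queries reads a given value with probability at most $(q-1)/(q^\mu-1)\le q/n$. So each value has $O(q)$ such readers in expectation.

The load of a private column is therefore at most $O(S^{1/\mu})$ plus a sum of independent indicators with mean $O(S^{1/\mu})$. Its second moment is $O(S^{2/\mu})$. We pad each token's selection to a common size $O(S^{1/\mu})$ with columns used by no other token.

There are $O(S^{1/\mu})$ layers with records of $O(\log S)$ integers, so an entry has $O(S^{1/\mu}\log^2S)$ bits. Summing over the columns gives the stated cost. ∎
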